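# The Least Number of Rational Formulas for Attitude Estimation from Generic Vector Data in $n$ Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attitude estimators built from arithmetic operations alone fail near certain attitudes. They are usually repaired by switching among several formulas through sequential rotations. The least number of formulas is determined here in every dimension $n\ge2$. The formulas are rational and rotation-valued, the switching rule is arbitrary, the reference vectors span at least $n-1$ dimensions, the noise is small, and an algebraic null set of data is disregarded. Let $c(n)$ be the sum, over $j=1,\dots,n-1$, of the largest power of two dividing $j$. Exactly $c(n)+1=\tfrac12 n\log_2 n+O(n)$ formulas are needed for unnormalized vectors, and exactly $c(n-1)+1$ for unit vectors. The classical half-turn scheme uses $2^{n-1}$. With fewer formulas than the stated number, arbitrarily small noise can bring all their errors arbitrarily close to $180^\circ$ at once. With the stated number, Wahba's solution can be matched to any prescribed order in the noise. In general dimension the proof gives existence of the formulas but no bound on their size.

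**Keywords:** Attitude estimation, sequential rotations, singularity, rational formulas, cup length

## 1. Introduction

Single-frame attitude determination recovers a rotation from vectors expressed in two coordinate frames. Its standard of accuracy is the solution of Wahba's problem [1], and much work has gone into replacing the associated eigenvalue computation by short closed forms [2–5]. A particularly economical example is the estimator of Peng and Choukroun [6], whose unnormalized quaternion is a quadratic polynomial in two vector observations. Like its predecessors, it has singular cases. These are treated by the sequential rotations of Shuster and Oh [2]: the reference frame is turned by $180^\circ$ about a coordinate axis, so the algorithm chooses among four formulas. Shepperd's quaternion extraction [7] also has four cases. In $n$ dimensions the same device combines the Cayley transform with diagonal sign matrices [8, 9], and has $2^{n-1}$ cases.

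These constructions leave open how many cases are necessary. Xiang and Li [10] proved that four continuous maps are needed to convert rotation matrices into unit quaternions. Their argument concerns the choice of a quaternion, whereas the attitude matrix itself can be estimated by one continuous map. In higher dimensions, a covering by Cayley charts has more members than the Lusternik–Schnirelmann category of $SO(n)$; see [11]. That category has been computed for $n\le10$, where it equals the mod 2 cup length [12]. A dimension count gives a covering by $n(n-1)/2+1$ charts. These bounds concern fixed rotations, while an estimator is free to compute its rotations from the data or to use entirely different formulas. The question is therefore how many cases are unavoidable for any estimator restricted to arithmetic and comparisons.

The present work answers this question exactly for small noise and generic data, in every dimension. The lower bound uses cup products, as in Smale's study of branching in algorithms [13], together with a transfer argument that allows arbitrary switching. The main contribution is the matching upper bound. It rests on a topological result: after a birational modification of the data space, every continuous map from a compact set of data to $SO(n)$ is null-homotopic on each of $c(n)+1$ covering sets. The proof combines the classical reflection cells of $SO(n)$ [14, Sec. 3.D] with multiplication of polynomials, whose relation to binomial parity goes back to Hopf [15]. Null-homotopic maps are then approximated by rational ones, an elementary case of the theorem of Bochnak and Kucharz [16].

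Section 2 sets up the problem and states the main theorem. Section 3 proves the lower bound and gives explicit three-dimensional schemes. Section 4 develops the upper bound, Section 5 treats Gaussian noise, and Section 6 concludes.

## 2. Attitude Estimation using Rational Formulas

### 2.1 Preliminaries

The data are $y=(b_1,\dots,b_p,r_1,\dots,r_p)$, with body vectors $b_i$ and reference vectors $r_i$ in $\mathbb R^n$, where $n\ge2$. Both kinds may be noisy. Two data spaces are considered:

- **raw data:** $D=(\mathbb R^n)^{2p}$, as in the additive error model of [6];
- **unit data:** $D=(S^{n-1})^{2p}$, where all vectors are exactly normalized.

A statement holds for *generic* data if it holds outside a proper algebraic subset of $D$. Such a subset has measure zero. Matrix norms are Frobenius norms.

The true references $r^t=(r_1^t,\dots,r_p^t)$ range over a nonempty compact set $\mathcal R$ of configurations, each spanning at least $n-1$ dimensions. They are unit vectors in the case of unit data. The noise-free data at the attitude $A\in SO(n)$ are
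$$y^t(A)=(Ar_1^t,\dots,Ar_p^t,\;r_1^t,\dots,r_p^t).$$
Let $\varepsilon(y)$ be the distance from $y$ to the compact set of all noise-free data.

Fix weights $a_i>0$ and put $B=\sum a_ib_ir_i^T$. Wahba's solution $A^*(y)$ maximizes $\operatorname{tr}(A^TB)$ over $SO(n)$. For small $\varepsilon(y)$ it is unique and analytic, and $A^*(y^t(A))=A$. These standard properties are verified in Section 4.3.

The Cayley transform is $\operatorname{cay}Z=(I-Z)(I+Z)^{-1}$. It is its own inverse, and it identifies the skew-symmetric matrices with the rotations having no eigenvalue $-1$.

Let $\ell_j$ be the largest power of two dividing $j$, and define
$$c(n)=\sum_{j=1}^{n-1}\ell_j . \tag{1}$$
The value $2^v$ occurs $n/2^{v+1}+O(1)$ times in this sum, so $c(n)=\frac12n\log_2n+O(n)$.

Four known facts will be used. All cohomology has coefficients in $\mathbb Z_2$.

**(F1) Cohomology of the rotation group** [14, Sec. 3.D]. The ring $H^*(SO(n))$ is the tensor product, over odd $i<n$, of the rings $\mathbb Z_2[\beta_i]/(\beta_i^{p_i})$. Here $\beta_i$ has degree $i$, and $p_i$ is the least power of two with $ip_i\ge n$. Restriction to $SO(n-1)$ is surjective. Since
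$$\sum_{i}(p_i-1)=\sum_{i}\ \sum_{v:\,2^vi<n}2^v=c(n),$$
some product of $c(n)$ classes of positive degree is nonzero.

**(F2) Resolution of indeterminacy** [17]. A *model* of $D$ is a nonsingular variety $X$ over $\mathbb R$ with a projective birational morphism $\rho:X\to D$. The same letters denote the manifolds of real points. The map $\rho$ is proper, and it is a diffeomorphism outside proper algebraic subsets, which are nowhere dense. The rational functions on $X$ and on $D$ are the same, and a model of a model is a model.

Hironaka's theorem says that finitely many rational maps to projective spaces become everywhere defined on a suitable further model. In particular, a bounded rational function extends continuously to some model. Also, the rational functions without real poles separate the points of $X$: in a projective embedding one may take the functions $x_ax_b/\|x\|^2$. The Stone–Weierstrass theorem therefore applies to them on compact sets.

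**(F3) Transfer.** Poincaré duality with Borel–Moore homology [18, Ch. V] gives maps $\rho_!:H^j(X)\to H^j(D)$. They commute with restriction to open subsets of $D$ and satisfy
$$\rho_!(\rho^*\alpha\cdot\beta)=\alpha\cdot\rho_!\beta,\qquad \rho_!1=1 .$$
The last identity holds because $\rho$ is generically one-to-one.

**(F4) Hopf's degree theorem** [19, §7]. Two maps from a closed connected nonorientable $j$-manifold to $S^j$ are homotopic if and only if they have the same degree modulo two.

### 2.2 The least number of formulas

A *formula* is a matrix $\Phi(y)$ of rational functions on $D$ that belongs to $SO(n)$ wherever it is defined. For $n=3$, every nonzero rational unnormalized quaternion gives a formula, because the attitude matrix is rational in that quaternion.

An estimator *uses $m$ formulas* if, at generic data, it returns one of $\Phi_1(y),\dots,\Phi_m(y)$. The selection rule is unrestricted. Every finite program of arithmetic operations and comparisons that returns a rotation is of this kind, with one formula for each execution path followed on an open set of data.

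For given true references, an attitude $A$ is *blind* for these formulas if there are data $y_s\to y^t(A)$, at which all the formulas are defined, such that
$$\det\bigl(A+\Phi_i(y_s)\bigr)\to0\qquad\text{for every }i. \tag{2}$$
Equivalently, the largest principal angle of every error rotation $A^T\Phi_i(y_s)$ tends to $180^\circ$ while the noise tends to zero. By continuity, the $y_s$ can be chosen outside any given proper algebraic set. No selection rule can repair a blind attitude.

**Theorem 1.** *In the setting above, let $k=n$ for raw data and $k=n-1$ for unit data.*

*(a) If $1\le m\le c(k)$, then any $m$ formulas have a blind attitude, for each $r^t\in\mathcal R$.*

*(b) For every integer $\nu\ge1$ there are constants $C,\varepsilon_0>0$ and an estimator $\widehat A$ using $c(k)+1$ formulas such that*
$$\|\widehat A(y)-A^*(y)\|\le C\,\varepsilon(y)^\nu \tag{3}$$
*for generic $y$ with $\varepsilon(y)\le\varepsilon_0$. Its selection rule uses only arithmetic and comparisons.*

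Thus $c(k)+1$ is the least number of formulas that avoids blind attitudes. The same number already reproduces the optimal estimate to any order. Table 1 compares it with the schemes based on fixed rotations.

**Table 1.** Number of formulas in dimension $n$.

| $n$ | 2 | 3 | 4 | 5 | 6 | 8 | 10 | 16 | 64 |
|---|---|---|---|---|---|---|---|---|---|
| Half-turn scheme | 2 | 4 | 8 | 16 | 32 | 128 | 512 | 32768 | $2^{63}$ |
| Dimension bound for fixed rotations | 2 | 4 | 7 | 11 | 16 | 29 | 46 | 121 | 2017 |
| **Minimum, raw data** | 2 | 4 | 5 | 9 | 10 | 13 | 22 | 33 | 193 |
| **Minimum, unit data** | 1 | 2 | 4 | 5 | 9 | 12 | 21 | 32 | 192 |

On the exceptional null set the formulas may take the form $0/0$. The constant in (3) does not deteriorate near that set. One may assign to exceptional data any limit of nearby estimates, and (3) remains true for $\varepsilon(y)<\varepsilon_0$. Such assignments are not counted as additional formulas.

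## 3. Singular Cases

### 3.1 Existence of blind attitudes

The lower bound follows from a more precise statement.

**Proposition 1.** *Fix $r^t$. Let $M\subset SO(n)$ be a compact submanifold such that $y^t:M\to D$ is null-homotopic. Suppose that $\alpha_1,\dots,\alpha_m\in H^*(SO(n))$ have positive degree and that their product is nonzero on $M$. Then any $m$ formulas have a blind attitude in $M$.*

For raw data take $M=SO(n)$, since $D$ is contractible. For unit data take $M=SO(n-1)$. Each map $A\mapsto Ar_i^t$ then misses a point of $S^{n-1}$, so $y^t$ is null-homotopic on $M$. In both cases (F1) supplies the classes, and Theorem 1(a) follows.

For raw data in three dimensions, $M$ can also be any $m$-dimensional projective subspace of $SO(3)=\mathbb{RP}^3$. The blind set of $m\le3$ formulas therefore meets every such subspace.

**Development of Proposition 1.** Choose a model $\rho:X\to D$ on which the formulas extend to continuous maps $\widetilde\Phi_i:X\to SO(n)$. Over a neighborhood of $y^t(M)$ where $A^*$ is continuous, define the open sets
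$$W_i=\bigl\{x:\ \det\bigl(A^*(\rho(x))+\widetilde\Phi_i(x)\bigr)\ne0\bigr\}.$$

Suppose that no attitude in $M$ is blind. Then the $W_i$ cover $\rho^{-1}(y^t(M))$. Indeed, an uncovered point over $y^t(A)$ would be a limit of generic points of $X$, and their images would satisfy (2). Since $\rho$ is proper, the $W_i$ also cover $\widetilde U=\rho^{-1}(U)$ for some open neighborhood $U$ of $y^t(M)$.

On $W_i$, the rotation $(A^*\circ\rho)^T\widetilde\Phi_i$ equals $\operatorname{cay}\Omega$ for a continuous skew-symmetric matrix $\Omega$. Scaling $\Omega$ to zero shows that $\widetilde\Phi_i$ and $A^*\circ\rho$ are homotopic on $W_i$.

Let $\gamma_i\in H^*(U)$ be the pullback of $\alpha_i$ by $A^*$. The class $\rho^*\gamma_i+\widetilde\Phi_i^*\alpha_i$ vanishes on $W_i\cap\widetilde U$, so it lifts to $H^*(\widetilde U,W_i\cap\widetilde U)$. The relative cup product gives
$$\prod_{i=1}^m\bigl(\rho^*\gamma_i+\widetilde\Phi_i^*\alpha_i\bigr)=0\quad\text{in }H^*(\widetilde U).$$
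Expanding and applying (F3) yields
$$\sum_{J\subset\{1,\dots,m\}}\ \prod_{i\notin J}\gamma_i\cdot\rho_!\Bigl(\prod_{i\in J}\widetilde\Phi_i^*\alpha_i\Bigr)\Big|_U=0. \tag{4}$$

The maps $\widetilde\Phi_i$ are defined on all of $X$. For nonempty $J$, the last factor in (4) therefore comes from a class of positive degree on all of $D$. Its pullback by the null-homotopic map $y^t:M\to D$ vanishes. Pulling (4) back to $M$ leaves only the term $J=\emptyset$, so $(\alpha_1\cdots\alpha_m)|_M=0$. This contradicts the hypothesis. ∎

### 3.2 Sequential rotations in three dimensions

For $n=3$ and two noncollinear observations, both counts are attained explicitly with $\nu=1$. Put $s_i=\frac12(b_i+r_i)$ and $d_i=\frac12(b_i-r_i)$.

**Case A: raw data, four formulas.** The unnormalized quaternion of [6] is $\bar q=(d_1\times d_2,\ s_1^Td_2)$. Let $q=(e,q_4)$ be the true quaternion and put $x_i=e\times r_i$. Without noise, $d_i=-q_4x_i+e\times x_i$. The map $x\mapsto-q_4x+e\times x$ is a rotation of the plane $e^\perp$ when $e\ne0$. Hence $d_1\times d_2=x_1\times x_2$ and $d_1^Td_2=x_1^Tx_2$. Using $s_1=r_1+d_1$ gives
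$$\bar q=\bigl(e^T(r_1\times r_2)\bigr)\,q .$$
The singular cases listed in [6] thus form one projective plane.

In the original frame and the three half-turned frames, the scalar factors are, up to sign, the inner products of $q$ with the products of $(r_1\times r_2,0)$ by the four basis quaternions. These four products are orthogonal and have length $\|r_1\times r_2\|$. The longest of the four unnormalized estimates therefore has noise-free length at least $\frac12\|r_1\times r_2\|$. Selecting it gives (3) with $\nu=1$. By Theorem 1(a), no choice of rational formulas reduces the number four.

**Case B: unit data, two formulas.** Following the decomposition used in [3, 4], first align one observation and then turn about it. Write
$$Q(x)=I-2xx^T/\|x\|^2$$
for a reflection. Whenever $s_1\neq0$, the rational rotation $T=Q(s_1)Q(r_1)$ maps $r_1$ exactly to $b_1$. Put
$$v=Tr_2,\qquad \alpha=(b_1\times v)^T(b_1\times b_2),\qquad \beta=b_1^T(v\times b_2),\qquad \gamma=\|r_1\times r_2\|^2 .$$
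Then $(\alpha,\beta)=(\gamma+O(\varepsilon))(\cos\theta,\sin\theta)$, where $\theta$ is the turn about $b_1$ that completes the TRIAD estimate. Estimate the ratio $(\cos\frac\theta2:\sin\frac\theta2)$ by
$$(\gamma+\alpha:\beta)\ \text{ if }\alpha\ge0,\qquad(\beta:\gamma-\alpha)\ \text{ if }\alpha<0 .$$
The result differs from TRIAD, and hence from $A^*$, by $O(\varepsilon)$, however small $s_1\ne0$ is.

In Case B, the rotation $T$ has no limit at $s_1=0$, yet this causes no loss of accuracy nearby. The general construction exploits indeterminacies of this kind.

## 4. Development of the Sequential Rotations

### 4.1 Definitions and notations

Identify $\mathbb R^{j+1}$ with the real polynomials of degree at most $j$, so that the last basis vector $e_{j+1}$ is the monomial of degree $j$. Regard $SO(j)$ as the subgroup of $SO(j+1)$ that fixes $e_{j+1}$. Let
$$N_j=\mathbb{RP}^{\ell_j}\times\mathbb{RP}^{j-\ell_j}.$$
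A point of $N_j$ is a pair $(u,w)$ of nonzero polynomials, each taken up to scale, of degrees at most $\ell_j$ and $j-\ell_j$. Using the polynomial product $uw$, define
$$g_j:N_j\to SO(j+1),\qquad g_j(u,w)=Q(uw)\,Q(w). \tag{5}$$
Since $w$ has degree less than $j$, it is orthogonal to $e_{j+1}$. Therefore
$$g_j(1,w)=I,\qquad g_j(u,w)\,e_{j+1}=Q(uw)\,e_{j+1}. \tag{6}$$

The saving comes from the first identity. Although $g_j$ has $j$ parameters, only the $\ell_j$ parameters of $u$ must be contracted to make it trivial.

### 4.2 Topological analysis

**Proposition 2.** *Let $K$ be a compact subset of a model $X$, and let $f:K\to SO(k)$ be continuous. There is a further model $\pi:X'\to X$ such that $\pi^{-1}(K)$ is covered by $c(k)+1$ relatively open sets, on each of which $f\circ\pi$ is null-homotopic.*

The number of sets is independent of $f$ and of the dimension of $K$. The proof factors $f$ one column at a time, using the following lemma.

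**Lemma 1.** *Let $K$ be a compact subset of a model $X$, and let $h:K\to S^j$ be continuous, with $j\ge1$. There are a further model $\pi:X'\to X$ and a continuous map $t:\pi^{-1}(K)\to N_j$ such that $h\circ\pi$ is homotopic to $g_j(t)\,e_{j+1}$.*

**Development of Lemma 1.** Write $\ell=\ell_j$, $e=e_{j+1}$ and $\mu(u,w)=g_j(u,w)e$.

*Step 1: the map $\mu:N_j\to S^j$ has odd degree.* By (6), it is the composition
$$N_j\xrightarrow{\ (u,w)\mapsto uw\ }\mathbb{RP}^j\xrightarrow{\ x\mapsto Q(x)e\ }S^j .$$
The second map sends the hyperplane $x\perp e$ to $e$, and its complement diffeomorphically onto $S^j\setminus\{e\}$. Its degree is therefore odd.

The first map is a projective linear embedding in each variable separately. It pulls the generator $a\in H^1(\mathbb{RP}^j)$ back to the sum $a_1+a_2$ of the hyperplane classes of the two factors. Hence it pulls $a^j$ back to
$$(a_1+a_2)^j=\binom j\ell\,a_1^{\ell}\,a_2^{\,j-\ell}.$$
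Modulo two, $(1+x)^j=(1+x^\ell)^{j/\ell}$, and $j/\ell$ is odd. So $\binom j\ell$ is odd, as required.

*Step 2: replacement of $\mu$ by a generically one-to-one map.* The manifold $N_j$ contains the open cell of points
$$\bigl([1:z_1:\dots:z_\ell],\ [1:z_{\ell+1}:\dots:z_j]\bigr),\qquad z\in\mathbb R^j. \tag{7}$$
Let $\kappa:N_j\to S^j$ send (7) to the point whose stereographic projection from $e$ is $z$, and send the rest of $N_j$ to $e$. This map is continuous and has odd degree.

If $j\ge2$, one factor of $N_j$ has positive even dimension: the first when $j$ is even, and the second when $j$ is odd. Thus $N_j$ is nonorientable, and (F4) gives $\kappa\simeq\mu$. If $j=1$, both maps are homeomorphisms of circles, so $\kappa=\mu\circ\psi$ for a homeomorphism $\psi$ of $N_1$. In either case it suffices to find $t$ with $h\circ\pi\simeq\kappa\circ t$.

*Step 3: lifting through $\kappa$.* By (F2), choose a vector $v=(v',v_{j+1})$ of rational functions without real poles on $X$ such that $\|v-h\|<1$ on $K$. By a small perturbation, assume that $v'=(v_1,\dots,v_j)$ is not identically zero. The map $\bar v=v/\|v\|$ is defined on the open set $V=\{v\ne0\}\supset K$ and is homotopic to $h$ on $K$.

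Where $v'\ne0$, the stereographic projection of $\bar v$ is
$$z=\frac{v'}{\|v\|-v_{j+1}}=\frac{\lambda\,v'}{\|v'\|^2},\qquad\lambda=\|v\|+v_{j+1}. \tag{8}$$
Choose a model $\pi:X'\to X$ on which the two rational maps
$$[\,\|v'\|^2:v_1:\dots:v_\ell\,],\qquad[\,\|v'\|^2:v_{\ell+1}:\dots:v_j\,] \tag{9}$$
are everywhere defined. Define $t$ on two open sets that cover $\pi^{-1}(V)$:

- Where $\bar v\ne e$, use (7) with the first expression for $z$ in (8).
- Where $\bar v\ne-e$, use the extended maps (9), multiplying all coordinates except the first of each by $\lambda$. Here $\lambda$ is continuous and positive.

The definitions agree on the overlap by (8), so $t$ is continuous. The identity $\kappa\circ t=\bar v\circ\pi$ holds on the dense set where $v'\ne0$, and hence on all of $\pi^{-1}(V)$. ∎

**Development of Proposition 2.** The case $k=1$ is trivial. For $k\ge2$, apply Lemma 1 to the last column $fe_k$. Lift the resulting homotopy through the fiber bundle $SO(k)\to S^{k-1}$. On the new model, $f$ is then homotopic to a map with the same last column as $g_{k-1}(t)$. Such a map equals $g_{k-1}(t)f'$ with $f'$ continuous and $SO(k-1)$-valued.

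Repeat the argument for $f'$, and continue down to $SO(1)$. On a final model $\pi:X'\to X$ this gives continuous maps $(u_j,w_j):\pi^{-1}(K)\to N_j$ such that
$$f\circ\pi\ \simeq\ g_{k-1}(u_{k-1},w_{k-1})\cdots g_1(u_1,w_1). \tag{10}$$

For $\tau=0,1,\dots,c(k)$, let $W_\tau$ be the open set on which none of the polynomials $u_j$ vanishes at $\tau$. At each point, $u_1\cdots u_{k-1}$ is a nonzero polynomial of degree at most $\sum\ell_j=c(k)$. It cannot vanish at $c(k)+1$ distinct numbers, so the $W_\tau$ cover $\pi^{-1}(K)$.

On $W_\tau$, deform each $u_j$ through
$$(1-s)\,\frac{u_j}{u_j(\tau)}+s,\qquad0\le s\le1 .$$
This polynomial does not depend on the scale chosen for $u_j$. It is nonzero because its value at $\tau$ is one. At $s=1$, every factor in (10) equals $I$ by (6). ∎

### 4.3 Approximation formulas

Proposition 2 yields rational rotations, one of which is always close to a prescribed rotation. They serve as data-dependent sequential rotations.

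**Proposition 3.** *Let $K$ be a compact subset of a model. Let $f:K\to SO(n)$ be continuous and homotopic to a map into $SO(k)$, where $k\le n$. For every $\delta>0$ there are formulas $R_0,\dots,R_{c(k)}$ such that*
$$\min_\tau\|R_\tau-f\|<\delta$$
*at the points of $K$ outside a proper algebraic set.*

**Development of Proposition 3.** Pass to the model of Proposition 2, and shrink its covering to compact sets $K_\tau\subset W_\tau$ that still cover. On $K_\tau$ the map $f\circ\pi$ is homotopic to the constant $I$. Subdividing the homotopy expresses it as a finite product of maps uniformly close to $I$. Therefore
$$f\circ\pi=\operatorname{cay}\Omega_1\cdots\operatorname{cay}\Omega_L\quad\text{on }K_\tau,$$
with continuous skew-symmetric matrices $\Omega_i$.

By (F2), approximate each $\Omega_i$ uniformly on $K_\tau$ by a skew-symmetric matrix of rational functions without real poles. The product $R_\tau$ of their Cayley transforms is rational and exactly rotation-valued. For sufficiently close approximations it is within $\delta$ of $f\circ\pi$ on $K_\tau$. Since $\pi$ is generically invertible, the result follows. ∎

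**Development of Theorem 1(b).**

*Step 1: a rational approximation of $A^*$, not necessarily orthogonal.* Put $S=\sum a_ir_ir_i^T$. At noise-free data, $B=AS$, and $S$ is positive semidefinite of rank at least $n-1$. The unique maximizer in Wahba's problem is then $A$, because a rotation that fixes $n-1$ independent vectors is the identity. By compactness, the maximizers for nearby data are near $A$. They satisfy
$$F(Z,y):=(Z^TZ-I)+(Z^TB-B^TZ)=0 .$$

At noise-free data and $Z=A$, the derivative of $F$ in the direction $A\Delta$ is
$$(\Delta+\Delta^T)+(\Delta^TS-S\Delta).$$
If this vanishes, its symmetric part shows that $\Delta$ is skew-symmetric. Its skew-symmetric part then gives $\Delta S+S\Delta=0$. Any two eigenvalues of $S$ with different indices have positive sum, so $\Delta=0$. The implicit function theorem now shows that $A^*$ is unique and analytic near the noise-free set.

With $\operatorname{cof}$ denoting the cofactor matrix, define
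$$Z_0=(B+\operatorname{cof}B)(S+\operatorname{cof}S)^{-1}.$$
The matrix $S+\operatorname{cof}S$ is positive definite. At noise-free data $\operatorname{cof}B=A\operatorname{cof}S$, so $Z_0=A$. Hence $\|Z_0-A^*\|=O(\varepsilon)$.

Newton's method for $F=0$ uses only rational operations. It converges quadratically, uniformly near the compact noise-free set. A fixed number of steps from $Z_0$ therefore gives a rational matrix $Z(y)$, defined for small $\varepsilon$, with
$$\|Z-A^*\|\le C_1\varepsilon^\nu . \tag{11}$$

*Step 2: the sequential rotations.* Let $K_0=\{y\in D:\varepsilon(y)\le\varepsilon_0\}$, with $\varepsilon_0$ small. We claim that there are $c(k)+1$ formulas with
$$\min_\tau\|R_\tau-A^*\|<\tfrac14\quad\text{at generic points of }K_0. \tag{12}$$
For raw data this is Proposition 3 with $f=A^*$ and $k=n$.

For unit data, put
$$T_b=Q(b_1+e_n)Q(e_n),\qquad T_r=Q(r_1+e_n)Q(e_n).$$
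These formulas map $e_n$ to $b_1$ and $r_1$, respectively. On a model where both are continuous, set $f=T_b^TA^*T_r$ over $K_0$. For small $\varepsilon_0$,
$$\|fe_n-e_n\|=\|A^*r_1-b_1\|<1 .$$
Thus $fe_n$ is homotopic to the constant $e_n$. By homotopy lifting, $f$ is homotopic to a map into $SO(n-1)$. Proposition 3 with $k=n-1$ gives formulas $R'_\tau$, and the formulas $R_\tau=T_bR'_\tau T_r^T$ satisfy (12).

*Step 3: estimation in the rotated frames.* Define
$$\Pi(Y)=\operatorname{cay}\Bigl(\tfrac12\bigl(\operatorname{cay}Y-(\operatorname{cay}Y)^T\bigr)\Bigr).$$
This rational map takes values in $SO(n)$ and fixes every rotation at which it is defined. It has a Lipschitz constant $C_2$ on the ball $\|Y-I\|\le\frac12$. The required formulas are
$$\Phi_\tau=R_\tau\,\Pi(R_\tau^TZ),\qquad\tau=0,\dots,c(k). \tag{13}$$
If one of these expressions is nowhere defined, replace it by $I$. Let $\widehat A$ be the candidate nearest to $Z$, found by comparing squared norms.

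Decrease $\varepsilon_0$ so that $\|Z-A^*\|\le\frac14$. For an index $\tau$ attaining the minimum in (12), both $R_\tau^TZ$ and $R_\tau^TA^*$ lie in the ball above, and $\Pi$ fixes the latter. Hence $\|\Phi_\tau-A^*\|\le C_2\|Z-A^*\|$. It follows that
$$\|\widehat A-A^*\|\le\|\Phi_\tau-Z\|+\|Z-A^*\|\le(C_2+2)\|Z-A^*\| .$$
Together with (11), this proves (3). ∎

## 5. Gaussian Noise

Consider raw data $y=y^t(A)+\sigma\xi$, where $\xi$ is a zero-mean Gaussian vector with a fixed positive definite covariance. Exceptional data then have probability zero. The threshold of Theorem 1 separates polynomially small from exponentially small probabilities of gross error.

**Corollary 1.** *The following statements hold as $\sigma\to0$.*

*(a) Fix $r^t$ and at most $c(n)$ formulas. There is an attitude $A$ such that, for every $\theta<180^\circ$, all the candidate errors have a principal angle above $\theta$ with probability at least $\sigma^{\omega}$. The finite exponent $\omega$ depends on the formulas, $r^t$ and $\theta$.*

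*(b) The estimator of Theorem 1(b), which uses $c(n)+1$ formulas, satisfies, for every $\delta>0$,*
$$E\|\widehat A-A^*\|=O(\sigma^\nu),\qquad P\{\|\widehat A-A\|>\delta\}=O(e^{-\eta/\sigma^2})$$
*with some $\eta>0$, uniformly in $A$ and $r^t\in\mathcal R$. The bias and covariance of its matrix entries agree with those of Wahba's solution up to $O(\sigma^\nu)$.*

**Development of Corollary 1.** For (a), take a blind attitude $A$. Let $O$ be the set of data where all the formulas are defined and
$$|\det(A+\Phi_i(y))|<\bigl(2\cos(\theta/2)\bigr)^n\quad\text{for all }i .$$
On $O$, each error has a principal angle above $\theta$. The set $O$ is open and semialgebraic, and by (2) its closure contains $y^t(A)$.

Let $\varrho(\sigma)$ be the supremum of the radii of balls that lie in $O$ and within distance $\sigma$ of $y^t(A)$. This function is positive and semialgebraic, so it is bounded below by a power of $\sigma$ near zero [20, Sec. 2.6]. For small $\sigma$, the Gaussian density exceeds one within distance $\sigma$ of its mean. Integrating over a ball of radius $\varrho(\sigma)/2$ proves (a).

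For (b), note that $\varepsilon(y)\le\sigma\|\xi\|$. When $\sigma\|\xi\|\le\varepsilon_0$, (3) and the smoothness of $A^*$ give, almost surely,
$$\|\widehat A-A^*\|\le C\sigma^\nu\|\xi\|^\nu,\qquad\|\widehat A-A\|\le C'\sigma\|\xi\| .$$
The probability that $\sigma\|\xi\|$ exceeds a fixed positive constant is exponentially small in $\sigma^{-2}$. Since rotation matrices are bounded, both estimates follow, and so does the comparison of first and second moments. ∎

## 6. Conclusion

For small noise, generic data and references spanning at least $n-1$ dimensions, square-root-free attitude estimation requires exactly $c(n)+1$ formulas from raw vectors and $c(n-1)+1$ from unit vectors. In three dimensions, the four cases of the classical method are optimal for raw vectors, while two suffice for unit vectors. In high dimensions, rotations computed from the data reduce the number of cases to about $\frac12n\log_2n$ and retain the accuracy of Wahba's solution to any prescribed order.

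The results concern the number of formulas in exact arithmetic. They do not bound the size of the formulas or their sensitivity to rounding. They also do not determine the least number of fixed sequential rotations, or the category of $SO(n)$, since the construction relies on indeterminacies along a null set.
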